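\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^{\ast}}
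\newcommand{\vs}{v^{\ast}}

\title{Learning Halfspaces with Tsybakov Noise\\ at a Near-Optimal Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a homogeneous halfspace on $\R^d$ under a well-behaved distribution, such as an isotropic log-concave one, when the labels carry Tsybakov noise with exponent $\alpha$. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis recovered the target to accuracy $\eps$ with $(d/\eps)^{O(1/\alpha)}$ samples and time. Later algorithms have sample complexity nearly linear in $d$, but they need $\alpha>1/3$ and lose polynomial factors in $1/\eps$. \emph{For every fixed $\alpha\in(0,1)$, we give a polynomial-time algorithm that draws $\tilde O(d\,\eps^{-(2-\alpha)/\alpha})$ examples and reads $\tilde O(d\,\eps^{-(2-2\alpha)/\alpha})$ of their labels.} Up to polylogarithmic factors, both bounds are information-theoretically optimal, already for Gaussian examples.

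The algorithm runs a perceptron alongside matrix multiplicative weights. Each example is weighted so that the payoffs of the two current iterates cancel exactly, whatever its label. We also show that, when accuracy is measured by excess misclassification error, the same exponent $(2-\alpha)/\alpha$ is necessary for Statistical Query algorithms with polynomially many queries, although inefficient learners achieve $2-\alpha$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper shows that a halfspace can be recovered from Tsybakov-noisy examples in polynomial time with essentially as few samples, and as few labels, as a computationally unbounded learner needs. We first describe the problem and what was known about it.

\subsection{Background}

For a nonzero $w\in\R^d$, let $h_w(x)=\sgn(\ip{w}{x})$ be the homogeneous halfspace with normal $w$. How hard it is to learn such a function depends on the label noise. Suppose the examples are log-concave. If every label is flipped with probability bounded away from $1/2$ (Massart noise), the target can be recovered efficiently to any accuracy~\cite{DKTZ20a,ZSA20}. If the labels are arbitrary, efficient algorithms get within a constant factor of the best error~\cite{ABL17}, which does not identify the target. The model of Mammen and Tsybakov~\cite{MT99,Tsy04} is intermediate: almost useless labels are allowed, at locations chosen by an adversary, provided that they are rare.

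\begin{definition}[Learning with Tsybakov Noise]\label{def:tsy}
Let $\D$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $\D_x$ on $\R^d$, let $f=h_{\ws}$ for a unit vector $\ws$, and put $\eta(x)=\pr[y\ne f(x)\mid x]$. For $\alpha\in(0,1)$ and $A\ge1$, we say that $\D$ satisfies the \emph{$(\alpha,A)$-Tsybakov condition} with respect to $f$ if
\[
\pr[\eta(x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all } t\in(0,1/2].
\]
From i.i.d.\ samples of $\D$, the learner must find $h$ with $\err(h,f):=\pr[h(x)\neq f(x)]\le\eps$. An \emph{active} learner receives the examples unlabeled and chooses which labels to request.
\end{definition}

The first nontrivial algorithm for this problem took quasi-polynomial time~\cite{DKTZ20b}. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ20} then obtained sample and time complexity $(d/\eps)^{O(1/\alpha)}$ for well-behaved marginals, and $\poly(d)\,\eps^{-O(1/\alpha^2)}$ for isotropic log-concave ones. Zhang and Li~\cite{ZL21} brought the number of samples down to nearly linear in $d$ for $\alpha>1/2$, and Li and Zhang~\cite{LZ24} did so for $\alpha>1/3$. Their exponents of $1/\eps$ diverge at these thresholds (Table~\ref{tab}). Empirical risk minimization needs only $\tilde O(d\,\eps^{-(2-\alpha)/\alpha})$ samples, but no efficient implementation of it is known. To our knowledge, no polynomial-time algorithm was known to attain this rate for any $\alpha\in(0,1)$, even under the Gaussian distribution.

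\subsection{Our Contributions}

We use the distribution family of~\cite{DKKTZ20}.

\begin{definition}[Well-Behaved Distributions]\label{def:wb}
Let $L,R,U>0$, $\beta\ge1$ and $k\le d$. We call $\D_x$ \emph{$(k,L,R,U,\beta)$-well-behaved} if (i) each $k$-dimensional orthogonal projection of $\D_x$ has a density that is at most $U$ everywhere and at least $L$ on the centered ball of radius $R$, and (ii) $\pr[|\ip ux|\ge t]\le e^{1-t/\beta}$ for all unit vectors $u$ and all $t>0$.
\end{definition}

The results of~\cite{DKKTZ20} take $k=3$ and also assume isotropy, while those of~\cite{ZL21,LZ24} take $k=2$. Either value of $k$ works for us, and isotropy is not needed. Isotropic log-concave distributions are well-behaved with absolute constants as parameters (see~\cite{LV07,DKKTZ20}). In the next statement we treat $L,R,U,\beta$ as constants.

\begin{theorem}[Near-Optimal Learning of Tsybakov Halfspaces]\label{thm:main-inf}
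Let $\D$ have a well-behaved marginal and satisfy the $(\alpha,A)$-Tsybakov condition with respect to an unknown homogeneous halfspace $f$. There is an algorithm that draws
\[
N=\tilde O\Big(\frac d\eps\Big(\frac A\eps\Big)^{\frac{2-2\alpha}{\alpha}}\Big)\ \text{ examples and requests }\ \tilde O\Big(d\Big(\frac A\eps\Big)^{\frac{2-2\alpha}{\alpha}}\Big)\ \text{ labels,}
\]
runs in time $O(Nd^3)$, and with probability at least $1-\delta$ outputs $\widehat w$ with $\err(h_{\widehat w},f)\le\eps$.
\end{theorem}

Here $\tilde O$ hides the factor $\log^3 d\cdot\log(2/\delta)\cdot\big(\frac2\alpha\log\frac{eA}{\alpha\eps}\big)^{O(1/\alpha)}$. Theorem~\ref{thm:tsy} gives the full statement. Under Massart noise with bound $\eta_0$, the same algorithm uses $\tilde O(d/(\eps(1-2\eta_0)^2))$ examples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 & Range of $\alpha$ & Examples & Labels\\\hline
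\cite{DKKTZ20} & $(0,1)$ & $(d/\eps)^{O(1/\alpha)}$ & all\\
\cite{DKKTZ20}, log-concave & $(0,1)$ & $\poly(d)\,\eps^{-O(1/\alpha^2)}$ & all\\
\cite{ZL21} & $(1/2,1)$ & $d\,\eps^{-(2-\alpha)/(2\alpha-1)}$ & $d\,\eps^{-(2-2\alpha)/(2\alpha-1)}$\\
\cite{LZ24} & $(1/3,1)$ & $d\,\eps^{-(8-4\alpha)/(3\alpha-1)}$ & $d\,\eps^{-(8-6\alpha)/(3\alpha-1)}$\\\hline
Theorem~\ref{thm:main-inf} & $(0,1)$ & $d\,\eps^{-(2-\alpha)/\alpha}$ & $d\,\eps^{-(2-2\alpha)/\alpha}$
\end{tabular}
\caption{Polynomial-time algorithms for fixed $\alpha$ and $A$, without polylogarithmic factors. The example count for~\cite{ZL21} is its label count divided by the width of its sampling band.}
\label{tab}
\end{table}

At $\alpha=1/2$, for instance, the bounds of~\cite{LZ24} drop from $d/\eps^{12}$ to $d/\eps^3$ examples and from $d/\eps^{10}$ to $d/\eps^2$ labels. Both of our bounds are optimal in $d$, $\eps$ and $A$ up to polylogarithmic factors. For labels, this is among learners that draw polynomially many examples. The lower bounds follow from a standard application of Fano's inequality (Proposition~\ref{prop:fano}).

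Another common measure of accuracy, used in~\cite{ZL21,LZ24}, is the \emph{excess error} $\pr[h(x)\ne y]-\opt$, where $\opt=\pr[f(x)\ne y]$. It never exceeds $\err(h,f)$, so all the bounds in Table~\ref{tab} hold for it too. For this measure, however, empirical risk minimization needs only $\tilde O(d\,\eps^{-(2-\alpha)})$ samples (see~\cite{Han14}), and our algorithm does not reach that rate. Our second result is evidence that no efficient algorithm does.

\begin{theorem}[Lower Bound for Excess Error]\label{thm:sq-inf}
Fix $\alpha\in(0,1)$ and a sufficiently large $A$, and let $\eps\ge1/\poly(d)$ be sufficiently small. A Statistical Query algorithm that achieves excess error $\eps$ under Gaussian marginals and $(\alpha,A)$-Tsybakov noise with $\poly(d)$ queries to $\mathrm{VSTAT}(n)$ must have $n=\Omega(d\,\eps^{-(2-\alpha)/\alpha}/\log d)$.
\end{theorem}

The oracle $\mathrm{VSTAT}(n)$ returns expectations with the accuracy available from $n$ samples. Theorem~\ref{thm:sq} is the precise version.

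\subsection{Overview of Techniques}\label{ssec:tech}

Write $\zeta(x)=1-2\eta(x)$ and $\gamma=(1-\alpha)/\alpha$. For any nonnegative weight $\chi(x)$, the target earns the nonnegative payoff $\E[\chi\,y\ip{\ws}{x}]=\E[\chi\,\zeta\,|\ip{\ws}{x}|]$. If we find a weight under which a candidate $m$ earns less than the target, then a perceptron step makes progress. This principle underlies the certificate framework of~\cite{DKTZ20b,CKMY20,DKKTZ20} and the regret analyses of~\cite{ZSA20,ZL21}.

The simplest weight is the indicator of a band $|\ip mx|\le\sigma$. If $m$ is at angle $\theta$ from $\ws$, then per point in the band the target may earn as little as $\theta\sigma^{\gamma}$, and the candidate may earn as much as $\sigma$. Narrowing the band helps only when $\gamma<1$, which is the restriction $\alpha>1/2$ of~\cite{ZL21}. The algorithm of~\cite{DKKTZ20} searches inside the band for a region where the candidate's payoff is negative. From a random start, that search needs width about $\theta/\sqrt d$, and this produces the factor $d^{O(1/\alpha)}$. To reach the optimal rate we want bands of width nearly $\theta$, so we must remove the candidate's payoff in some other way.

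We do so with a second learner, whose iterate is a positive definite matrix $M$ of trace one and whose target is $\ws(\ws)^\top$. On an example $(x,y)$, we give a pair $(m',M')$ the linear payoff
\[
y\big(\ip{m'}{x}-\kappa\,x^\top M'x\big),\qquad\text{where }\kappa=\frac{\ip mx}{x^\top Mx},
\]
and we skip the example unless $|\kappa|$ is small. \emph{The current pair $(m,M)$ earns exactly zero on every example.} The target pair earns $y\ip{\ws}{x}(1-\kappa\ip{\ws}{x})$. The last factor is positive except in the far tail, so the target keeps a positive expected payoff. Sub-exponential tails allow the threshold on $|\kappa|$ to be inverse polylogarithmic, with no dependence on $d$.

This makes progress as long as enough examples have small $|\kappa|$, which we show is the case unless $M$ is close to rank one. To keep $M$ from settling on a wrong rank-one matrix, we add $-\lambda\,\tr(MM')$ to the payoff for a small $\lambda$. When $M$ is close to rank one, this term costs the current iterate about $\lambda$, and it costs the target much less unless $M$ is aligned with $\ws$. In both cases the learners incur regret whenever $M$ is far from $\ws(\ws)^\top$. Standard regret bounds therefore force the average of $M$ to be close to that matrix, and its top eigenvector gives $\pm\ws$ up to a small constant angle.

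To go from constant accuracy to accuracy $\eps$, we repeatedly stretch space along the current estimate, so that a constant-accuracy solution in the new coordinates halves the angle in the old ones. This is a form of localization~\cite{BBZ07,ABL17}, and such rescalings appear in~\cite{DKS18}.

\subsection{Related Work}

The closest works are~\cite{DKKTZ20,ZL21,LZ24}, discussed above. Zhang and Li~\cite{ZL21} already obtained the label bound $\tilde O(d\,\eps^{-(2-2\alpha)/\alpha})$ under the \emph{geometric} Tsybakov condition. That condition bounds $\zeta(x)$ from below by a power of $|\ip{\ws}{x}|$, so the adversary cannot choose where the noisiest points lie. Second-order information also has precedents here: \cite{DKTZ20b} uses squared polynomials as weights, and the warm start of~\cite{DKKTZ20} uses the degree-$2$ Chow matrix. Matrix multiplicative weights is due to~\cite{TRW05,AK07}. What is new in our algorithm is the coupling through $\kappa$, together with the term that prevents collapse.

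Statistical rates under Tsybakov noise, without regard to computation, are studied in~\cite{MT99,Tsy04,Han14,HWX26}, and for active learning in~\cite{CN08,BL13,WS16}. Recent algorithms for general halfspaces with adversarial labels under log-concave marginals~\cite{DKM26,Zhe26} have error $\tilde O(\opt)+\eps$ or $O(\opt)+\eps$, so they do not recover the target to arbitrary accuracy.

Superpolynomial Statistical Query lower bounds hold under the Gaussian distribution if the halfspace may be biased, even with Massart noise, and also if one assumes only $\eta(x)\le1/2$~\cite{DKKTZ22}. Our Theorem~\ref{thm:sq-inf} uses the moment-matching method of~\cite{DKS17}. It places a one-dimensional construction of the kind used in~\cite{DKKTZ22} inside a thin slab.

\subsection{Structure of This Paper}

Section~\ref{sec:prelims} fixes notation and parameters. Section~\ref{sec:coarse} presents the coupled learner, and Section~\ref{sec:local} combines it with localization to prove Theorem~\ref{thm:main-inf}. The lower bounds are in Section~\ref{sec:lb}.

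\section{Preliminaries}\label{sec:prelims}

Throughout, $d\ge2$ and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $\theta(u,v)$ for the angle between two vectors, and $\Pi_K$ for Euclidean projection onto $K$. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. A \emph{density matrix} is a symmetric positive definite matrix of trace one. Running times count arithmetic operations, with $O(d^3)$ charged for an eigendecomposition (see Remark~\ref{rem:precision}). We keep the notation $\zeta=1-2\eta$ and $\gamma=(1-\alpha)/\alpha$, so that $\E[y\mid x]=\zeta(x)f(x)$.

\paragraph{The Marginal Distribution.}
We use well-behavedness only through the following lemma, proved in Appendix~\ref{ap:prelims}.

\begin{lemma}\label{lem:reg}
Let $\D_x$ be $(k,L,R,U,\beta)$-well-behaved with $k\in\{2,3\}$, and let
\[
\Gamma=\max\{\beta,\ 1/L,\ 1/(LR),\ 2/R,\ 8U\beta^2+2\}.
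\]
Then the following hold, where $u$ is any unit vector.
\begin{itemize}
\item[(D1)] Every $2$-dimensional projection has density at least $1/\Gamma$ on the centered disc of radius $1/\Gamma$.
\item[(D2)] $\pr[|\ip ux|\le\sigma]\le\Gamma\sigma\log^2(e/\sigma)$ for all $\sigma\in(0,1]$.
\item[(D3)] $\pr[|\ip ux|\ge\Gamma t]\le e^{1-t}$ for all $t\ge0$.
\end{itemize}
\end{lemma}

\paragraph{Standing Assumptions.}
Our analysis needs only one quantile of the noise. In Sections~\ref{sec:coarse} and~\ref{sec:local} we assume (D1)--(D3) with some $\Gamma\ge1$, and we assume that the algorithm is given $\eps,\xi\in(0,1]$ and $\Lambda$ such that
\begin{equation}\label{eq:standing}
\Lambda\ge C_0\Big(\Gamma+\log\frac1{\eps\xi}\Big),\qquad
\zeta(x)\ge0\ \text{almost surely},\qquad
\pr[\zeta(x)<\xi]\le\eps\Lambda^{-17}.
\end{equation}
Here $C_0$ is a sufficiently large absolute constant. All logarithmic losses in $\eps$ and $\xi$ are recorded as powers of $\Lambda$, which we have not optimized. We fix $c=10^{-3}$. For large $C_0$ we have $e^{-\Lambda/4}\le\min\{\eps\xi,\Lambda^{-40}\}$, and so
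\begin{equation}\label{eq:Lambda}
\Lambda\ge10^4\,\Gamma,\qquad 2\Lambda e^{1-\Lambda}\le e^{-\Lambda/2}\le\eps\xi\Lambda^{-40}.
\end{equation}
By (D2), every unit vector $u$ satisfies
\begin{equation}\label{eq:slab}
\pr[|\ip ux|\le\sigma]\le\Gamma\Lambda^2\sigma\qquad\text{for all }\sigma\ge e^{1-\Lambda}.
\end{equation}

\paragraph{Regret Bounds.}
The next two inequalities are standard~\cite{Zin03,TRW05,AK07}, and their short proofs are recalled in Appendix~\ref{ap:prelims}. They hold for every sequence, in particular for adaptively generated ones.

\begin{fact}\label{fact:regret}
Let $\tau>0$.
\begin{enumerate}
\item Let $K\subseteq\mathcal B$ be closed and convex, $m_1\in K$, and $m_{t+1}=\Pi_K(m_t+\tau g_t)$. For every $v\in K$,
\[
\sum_{t=1}^T\ip{g_t}{v-m_t}\le\frac2\tau+\frac\tau2\sum_{t=1}^T\|g_t\|^2 .
\]
\item Let $H_t$ be symmetric $d\times d$ matrices with $\tau\|H_t\|_{\op}\le1$. Put $S_t=\tau\sum_{i<t}H_i$ and $M_t=e^{S_t}/\tr(e^{S_t})$. For every unit vector $v$,
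\[
\sum_{t=1}^T\big(v^\top H_tv-\tr(M_tH_t)\big)\le\frac{\log d}\tau+\tau\sum_{t=1}^T\tr(M_tH_t^2).
\]
\end{enumerate}
\end{fact}

\section{Finding the Target Direction to Constant Accuracy}\label{sec:coarse}

In this section we work in coordinates $z=Wx$, where $W$ is a known symmetric positive definite matrix. In these coordinates the target is $f(x)=\sgn(\ip{\vs}{z})$, with
\[
\vs=W^{-1}\ws/\|W^{-1}\ws\|.
\]
The vector iterate will be confined to a nonempty closed convex set $K\subseteq\mathcal B$. The next definition says that, near the hyperplanes with normal in $K$, the law of $z$ resembles a well-behaved distribution scaled down to total mass $r$. On a first reading one may take $W=I$, $K=\mathcal B$ and $r=1$.

\begin{definition}[Localized Instance]\label{def:loc}
Let $r\in[\eps\Lambda^{-5},1]$. The pair $(W,K)$ is \emph{$r$-localized} if $z=Wx$ has the following properties.
\begin{itemize}
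\item[(L1)] Every $2$-dimensional projection of $z$ has density at least $r/\Gamma$ on the centered disc of radius $1/\Gamma$.
\item[(L2)] For $m\in K$ we have $\pr[|\ip mz|\le1]\le\Lambda^3r$. If also $m\ne0$ and $\sigma\ge\Lambda^{-15}$, then $\pr[|\ip mz|\le\sigma\|m\|]\le\Lambda^3r\sigma$.
\item[(L3)] For $m\in K$, unit $v$ and $t\ge0$, we have $\pr[|\ip mz|\le1\text{ and }|\ip vz|\ge\Lambda t]\le e^{1-t}$.
\end{itemize}
\end{definition}

\paragraph{Main Result of this Section.}
We show that $\pm\vs$ can be found from about $d/(r\xi^2)$ examples.

\begin{theorem}[Constant Accuracy]\label{thm:coarse}
Let $(W,K)$ be $r$-localized and $\delta\in(0,1)$. Algorithm~\ref{alg:coarse} draws
\[
\Lambda^{O(1)}\,\frac{d\log^3d}{r\xi^2}\,\log\frac2\delta
\]
examples. Conditionally on the past, it requests the label of each with probability at most $\Lambda^3r$. If $\vs\in K$, then with probability at least $1-\delta$ its output $\widehat v$ satisfies $\ip{\widehat v}{\vs}^2\ge0.99$.
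\end{theorem}

\subsection{Intuition and Roadmap of the Proof}

The algorithm has the following parameters:
\begin{gather*}
b=\Lambda^{-3},\qquad q=\Lambda^3r,\qquad\lambda=\xi r\Lambda^{-28},\qquad B=\Lambda\sqrt d\,(\Lambda+\log d),\\
\tau=\frac{c\lambda}{10qB^2},\qquad T=\Big\lceil\frac{2(2+\log d)}{c\lambda\tau}\Big\rceil .
\end{gather*}
Here $b$ is the threshold on $|\kappa|$, $q$ bounds the fraction of examples used, $\lambda$ is the size of the signal, and $B$ truncates the norm of an example. For $m\in K$ and a density matrix $M$, define
\begin{equation}\label{eq:chi}
\chi(z)=\one\big\{|\ip mz|\le\min(1,\ b\,z^\top Mz)\ \text{ and }\ 0<\|z\|\le B\big\},\qquad
\kappa(z)=\frac{\ip mz}{z^\top Mz},
\end{equation}
with $\kappa(0)=0$. Whenever $\chi=1$, we have
\begin{equation}\label{eq:cancel}
\ip mz-\kappa\,z^\top Mz=0,\qquad|\kappa|\le b,\qquad\kappa^2z^\top Mz=|\kappa|\,|\ip mz|\le1 .
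\end{equation}
The first relation is the cancellation described in Section~\ref{ssec:tech}. The second keeps the target's payoff positive. The third controls the quadratic term of the matrix regret bound, and it is the reason that learning a $d\times d$ matrix costs only $\tilde O(d)$ examples.

\begin{algorithm}[H]
\caption{The Coupled Learner}\label{alg:coarse}
\begin{algorithmic}[1]
\Procedure{Direction}{$W,K,r,\delta$}
\For{$j=1,\dots,J:=\lceil c^{-2}\log(2/\delta)\rceil$}
\State $m_1\gets\Pi_K(0)$ and $S_1\gets0$.
\For{$t=1,\dots,T$}
\State $M_t\gets e^{S_t}/\tr(e^{S_t})$.
\State Draw $x_t$, set $z_t=Wx_t$, and compute $\chi_t,\kappa_t$ from $(m_t,M_t,z_t)$ by \eqref{eq:chi}.
\State If $\chi_t=1$, request the label $y_t$.
\State $g_t\gets\chi_ty_tz_t$ and $H_t\gets-\chi_ty_t\kappa_tz_tz_t^\top-\lambda M_t$.
\State $m_{t+1}\gets\Pi_K(m_t+\tau g_t)$ and $S_{t+1}\gets S_t+\tau H_t$.
\EndFor
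\State $\overline M^{(j)}\gets\frac1T\sum_{t=1}^TM_t$.
\EndFor
\State \textbf{return} a unit top eigenvector $\widehat v$ of $\overline M=\frac1J\sum_j\overline M^{(j)}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

We first show that many examples are selected unless $M$ is nearly of rank one (Lemma~\ref{lem:mass}). From this we deduce a lower bound on the target's payoff that is valid in every state of the algorithm (Lemma~\ref{lem:payoff}). Summing that bound over time and comparing with Fact~\ref{fact:regret} proves the theorem.

\subsection{The Payoff of the Target}

In this subsection $(W,K)$ is $r$-localized, $\vs\in K$, $m\in K$, and $M$ is a density matrix. We put $p=r\Lambda^{-12}$ and note that $p\ge\eps\Lambda^{-17}$.

\begin{lemma}[Mass of the Selected Region]\label{lem:mass}
If $\|M\|_{\op}\le1-c$, then
\[
\pr\big[|\ip mz|\le\min(1,\ b\,z^\top Mz)\big]\ge4p .
\]
\end{lemma}

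\begin{proof}
Let $u=m/\|m\|$ if $m\ne0$, and $u=\vs$ otherwise. Let $\sigma=\Lambda^{-10}$. In both cases $|\ip mz|\le|\ip uz|$, and (L2) gives $\pr[|\ip uz|\le\sigma]\le\Lambda^3r\sigma$.

Let $M=\sum_i\omega_iv_iv_i^\top$ be a spectral decomposition. Call $i$ \emph{transversal} if $1-\ip{v_i}{u}^2\ge c/2$. We have
\[
\sum_i\omega_i\big(1-\ip{v_i}u^2\big)=1-u^\top Mu\ge c,
\]
and the other indices contribute at most $c/2$ to this sum. So the transversal indices have total weight at least $c/2$.

For a transversal $i$, write $v_i=\ip{v_i}{u}u+a_iu_i$, where $u_i\perp u$ is a unit vector and $a_i\ge\sqrt{c/2}$. In the plane spanned by $u$ and $u_i$, consider the rectangle
\[
|\ip uz|\le\sigma,\qquad\frac1{4\Gamma}\le\ip{u_i}z\le\frac3{4\Gamma}.
\]
It has area $\sigma/\Gamma$ and lies in the disc of radius $1/\Gamma$, so by (L1) it has probability at least $r\sigma/\Gamma^2$. On this rectangle, $|\ip{v_i}z|\ge\sqrt{c/2}/(4\Gamma)-\sigma\ge1/\Lambda$ by \eqref{eq:Lambda}. Hence the function
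\[
F(z)=\one\{|\ip uz|\le\sigma\}\sum_i\omega_i\one\{|\ip{v_i}z|\ge1/\Lambda\}\in[0,1]
\]
satisfies $\E[F]\ge(c/2)\,r\sigma/\Gamma^2\ge5r\sigma\Lambda^{-2}=5p$. On the other hand,
\[
\E[F]\le\pr[F\ge\Lambda^{-5}]+\Lambda^{-5}\,\pr[|\ip uz|\le\sigma]\le\pr[F\ge\Lambda^{-5}]+p .
\]
Thus $F\ge\Lambda^{-5}$ with probability at least $4p$. On this event $z^\top Mz\ge\Lambda^{-2}F\ge\Lambda^{-7}$, and therefore $|\ip mz|\le\sigma=b\Lambda^{-7}\le\min(1,b\,z^\top Mz)$.
\end{proof}

Write $s=\ip{\vs}z$, and define the target's expected payoff by
\[
\Phi(m,M)=\E\big[\chi\,y\,s(1-\kappa s)\big]=\E\big[\chi\,\zeta\,|s|\,(1-\kappa s)\big].
\]
The two expressions agree because $\E[y\mid x]=\zeta\,\sgn(s)$.

\begin{lemma}[Payoff Inequality]\label{lem:payoff}
For every $m\in K$ and every density matrix $M$,
\[
\Phi(m,M)+\lambda\|M\|_F^2\ge(1-3c)\lambda .
\]
\end{lemma}

\begin{proof}
Split $\Phi=\Phi_{\mathrm{bulk}}+\Phi_{\mathrm{tail}}$ according to whether $|s|\le\Lambda^2$ or $|s|>\Lambda^2$.

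In the tail, the integrand is at least $-b\chi s^2$. By (L3), the variable $Y=\chi|s|/\Lambda$ satisfies $\pr[Y\ge t]\le e^{1-t}$. Therefore
\[
\E[Y^2\one\{Y>\Lambda\}]\le\Lambda^2e^{1-\Lambda}+\int_\Lambda^\infty2te^{1-t}\,dt\le2\Lambda^2e^{1-\Lambda}.
\]
By \eqref{eq:Lambda} and $c\lambda\ge\eps\xi\Lambda^{-34}$, we get
\[
\Phi_{\mathrm{tail}}\ge-b\Lambda^2\cdot2\Lambda^2e^{1-\Lambda}=-2\Lambda e^{1-\Lambda}\ge-c\lambda .
\]
In the bulk, $\chi=1$ implies $|\kappa s|\le b\Lambda^2\le1/2$, so
\begin{equation}\label{eq:bulk}
\Phi_{\mathrm{bulk}}\ge\tfrac12\,\E\big[\chi\,\zeta\,|s|\,\one\{|s|\le\Lambda^2\}\big]\ge0 .
\end{equation}
If $\|M\|_{\op}>1-c$, then $\|M\|_F^2\ge1-2c$ and the lemma follows.

Suppose now that $\|M\|_{\op}\le1-c$. From the event of Lemma~\ref{lem:mass}, on which $|\ip mz|\le1$, we remove three parts.
\begin{enumerate}
\item The part where $\|z\|>B$ or $|s|>\Lambda^2$. Apply (L3) to each coordinate vector with $t=\Lambda+\log d$, and to $\vs$ with $t=\Lambda$. This part has probability at most $2e^{1-\Lambda}\le p$.
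\item The part where $|s|\le\Lambda^{-15}$. It has probability at most $p$, by (L2) applied to $\vs\in K$.
\item The part where $\zeta<\xi$. It has probability at most $p$, by \eqref{eq:standing}.
\end{enumerate}
The remainder has probability at least $p$. On it we have $\chi=1$, $\zeta\ge\xi$ and $\Lambda^{-15}<|s|\le\Lambda^2$. Now \eqref{eq:bulk} gives $\Phi_{\mathrm{bulk}}\ge\frac12\xi\Lambda^{-15}p\ge\lambda$, so that $\Phi\ge(1-c)\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coarse}}

The algorithm draws $JT$ examples, and
\[
T=O\Big(\frac{qB^2\log d}{\lambda^2}\Big)=O\Big(\frac{\Lambda^{63}\,d\log^3d}{r\xi^2}\Big).
\]
The pair $(m_t,M_t)$ is determined by the past and $x_t$ is fresh. So by (L2), the conditional probability that $\chi_t=1$ is at most $q$.

Assume that $\vs\in K$, and consider one of the $J$ runs. We have $\|g_t\|^2\le\chi_tB^2$ and $\tau\|H_t\|_{\op}\le\tau(bB^2+\lambda)\le2\tau B^2\le1$. Symmetric matrices satisfy $(X+Y)^2\preceq2X^2+2Y^2$, so \eqref{eq:cancel} yields
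\[
\tr(M_tH_t^2)\le2\chi_t\kappa_t^2\|z_t\|^2\,z_t^\top M_tz_t+2\lambda^2\tr(M_t^3)\le2\chi_tB^2+2\lambda^2 .
\]
Let $\rho_t=\ip{g_t}{\vs-m_t}+(\vs)^\top H_t\vs-\tr(M_tH_t)$ be the combined regret in step $t$. Add the two inequalities of Fact~\ref{fact:regret} with $v=\vs$ and take expectations. Since $\lambda^2\le qB^2$, the choice of $\tau$ and $T$ gives
\begin{equation}\label{eq:upper}
\sum_{t=1}^T\E[\rho_t]\le\frac{2+\log d}\tau+5\tau TqB^2\le c\lambda T .
\end{equation}
To bound $\rho_t$ from below, put $s_t=\ip{\vs}{z_t}$ and expand:
\[
\rho_t=\chi_ty_ts_t(1-\kappa_ts_t)-\chi_ty_t\big(\ip{m_t}{z_t}-\kappa_tz_t^\top M_tz_t\big)+\lambda\|M_t\|_F^2-\lambda(\vs)^\top M_t\vs .
\]
The second term vanishes by \eqref{eq:cancel}. Given the past, the first term has expectation $\Phi(m_t,M_t)$. By Lemma~\ref{lem:payoff},
\[
\E[\rho_t]\ge\lambda\,\E\big[1-3c-(\vs)^\top M_t\vs\big].
\]
Comparing with \eqref{eq:upper}, we find that $X_j=1-(\vs)^\top\overline M^{(j)}\vs$ has expectation at most $4c$.

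The variables $X_1,\dots,X_J$ are independent and lie in $[0,1]$. By Hoeffding's inequality, $(\vs)^\top\overline M\vs\ge1-5c$ with probability at least $1-e^{-2c^2J}\ge1-\delta$. In that case the top eigenvalue of $\overline M$ is at least $1-5c$, so the other eigenvalues sum to at most $5c$. Hence
\[
1-5c\le(\vs)^\top\overline M\vs\le\ip{\widehat v}{\vs}^2+5c ,
\]
which gives $\ip{\widehat v}{\vs}^2\ge1-10c=0.99$. \qed

\begin{remark}[Precision]\label{rem:precision}
Exact matrix exponentials are not needed, because \eqref{eq:cancel} and Lemma~\ref{lem:payoff} hold for every density matrix. If the algorithm uses a density matrix within trace norm $\nu$ of $e^{S_t}/\tr(e^{S_t})$, the bound \eqref{eq:upper} grows by $O(\nu B^2T)$. Inverse polynomial precision thus changes only the constants.
\end{remark}

\section{Learning to Arbitrary Accuracy via Localization}\label{sec:local}

We now prove our main algorithmic results. The first is stated under the quantile assumption \eqref{eq:standing}.

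\begin{theorem}[Learning under a Quantile Condition]\label{thm:general}
Assume (D1)--(D3) and \eqref{eq:standing}, and let $\delta\in(0,1)$. Algorithm~\ref{alg:main} draws
\[
N=\Lambda^{O(1)}\,\frac{d\log^3d}{\eps\xi^2}\,\log\frac2\delta
\]
examples and runs in time $O(Nd^3)$. With probability at least $1-\delta$, it requests at most $\Lambda^{O(1)}\xi^{-2}\,d\log^3d\,\log(2/\delta)$ labels and outputs $\widehat w$ with $\theta(\widehat w,\ws)\le\eps$ and $\err(h_{\widehat w},f)\le\eps$.
\end{theorem}

Massart noise with bound $\eta_0$ is the case $\xi=1-2\eta_0$. For Tsybakov noise we obtain the following.

\begin{theorem}[Learning Tsybakov Halfspaces]\label{thm:tsy}
Let $\D$ satisfy the $(\alpha,A)$-Tsybakov condition with respect to $f=h_{\ws}$. Let $\D_x$ be $(k,L,R,U,\beta)$-well-behaved with $k\in\{2,3\}$, and let $\Gamma$ be as in Lemma~\ref{lem:reg}. For $\eps,\delta\in(0,1)$, put $\Lambda=\frac{C_1\Gamma}\alpha\log\frac{eA}{\alpha\eps}$, where $C_1$ is a sufficiently large absolute constant. There is an algorithm that, given these parameters, draws
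\[
N=\frac d\eps\Big(\frac A\eps\Big)^{\frac{2-2\alpha}\alpha}\cdot\Lambda^{O(1/\alpha)}\log^3d\,\log\frac2\delta
\]
examples and runs in time $O(Nd^3)$. With probability at least $1-\delta$, it requests at most
\[
d\Big(\frac A\eps\Big)^{\frac{2-2\alpha}\alpha}\cdot\Lambda^{O(1/\alpha)}\log^3d\,\log\frac2\delta
\]
labels and outputs $\widehat w$ with $\err(h_{\widehat w},f)\le\eps$.
\end{theorem}

\subsection{Data Transformation}

For a unit vector $w$ and $r\in(0,1]$, define
\[
W_{w,r}=I+(1/r-1)ww^\top,\qquad K_w=\{m\in\mathcal B:\ip mw\ge1/2\}.
\]
We will use twice the following description of how $W=W_{w,r}$ acts on planes. If $V$ is a $d\times2$ matrix with orthonormal columns, then
\begin{equation}\label{eq:gram}
G^2:=V^\top W^2V=I_2+(r^{-2}-1)(V^\top w)(V^\top w)^\top .
\end{equation}
Its positive square root $G$ has one eigenvalue equal to $1$ and the other in $[1,1/r]$. In particular, $W$ multiplies two-dimensional areas by $\det G\le1/r$.

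\begin{proposition}[Properties of the Transformed Instance]\label{prop:loc}
The pair $(I,\mathcal B)$ is $1$-localized. For every unit vector $w$ and every $r\in[\eps\Lambda^{-5},1]$, the pair $(W_{w,r},K_w)$ is $r$-localized.
\end{proposition}

\begin{proof}
The first statement is immediate from (D1), \eqref{eq:slab} and (D3). For the second, let $W=W_{w,r}$.

(L1). With $V$ and $G$ as in \eqref{eq:gram}, the matrix $Q=WVG^{-1}$ has orthonormal columns, and $V^\top z=GQ^\top x$. So the density of $V^\top z$ at a point $a$ is the density of $Q^\top x$ at $G^{-1}a$, divided by $\det G$. Since $\|G^{-1}a\|\le\|a\|$ and $\det G\le1/r$, the claim follows from (D1).

(L2). For $m\in K_w$ we have $\ip mz=\ip{Wm}x$ and $\|Wm\|\ge\ip mw/r\ge1/(2r)$. If $\sigma\ge\Lambda^{-15}$, then $2r\sigma\ge e^{1-\Lambda}$ by \eqref{eq:Lambda}, and \eqref{eq:slab} gives
\[
\pr[|\ip mz|\le\sigma]\le2\Gamma\Lambda^2r\sigma\le\Lambda^3r\sigma .
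\]
Both parts of (L2) follow, because $\|m\|\le1$.

(L3). We may assume $t\ge1$. Write $v=am+v'$ with $a=\ip vw/\ip mw$. Then $|a|\le2$, $\|v'\|\le3$ and $v'\perp w$, so $\ip{v'}z=\ip{v'}x$. If $|\ip mz|\le1$ and $|\ip vz|\ge\Lambda t$, then $|\ip{v'}x|\ge\Lambda t-2\ge3\Gamma t$. By (D3), this has probability at most $e^{1-t}$.
\end{proof}

\begin{lemma}[Halving the Angle]\label{lem:halve}
Let $r\in(0,1]$, $\theta(w,\ws)\le\arctan r$ and $W=W_{w,r}$. Then $\vs\in K_w$. Moreover, if $\widehat v$ is a unit vector with $\ip{\widehat v}{\vs}^2\ge0.99$ and $\ip{\widehat v}w\ge0$, then $\theta(W\widehat v,\ws)\le\arctan(r/2)$.
\end{lemma}

\begin{proof}
The map $W^{-1}$ multiplies the component along $w$ by $r$ and fixes $w^\perp$. Hence $\theta(\vs,w)\le\pi/4$, and $\vs\in K_w$. One of $\pm\widehat v$ is within angle $\arcsin(0.1)$ of $\vs$, and therefore within $\pi/3$ of $w$. Since $\ip{\widehat v}{w}\ge0$, that vector is $\widehat v$. It follows that $W\widehat v$ and $W\vs$ both have norm at least $1/(2r)$, and that
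\[
\ip{W\widehat v}{W\vs}=\ip{\widehat v}{\vs}+(r^{-2}-1)\ip{\widehat v}w\ip{\vs}w>0 .
\]
So the angle $\theta'=\theta(W\widehat v,W\vs)=\theta(W\widehat v,\ws)$ is acute. The parallelogram spanned by $\widehat v$ and $\vs$ has area at most $0.1$, and its image under $W$ has area at most $0.1/r$. Thus $\sin\theta'\le(0.1/r)(2r)^2=0.4r$, and $\tan\theta'\le0.4r/\sqrt{0.84}<r/2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:tsy}}

The first call to \textsc{Direction} determines $\ws$ only up to sign. We refine both possibilities and choose between them at the end.

\begin{algorithm}[H]
\caption{Learning a Halfspace}\label{alg:main}
\begin{algorithmic}[1]
\State $\delta'\gets\delta/(3\Lambda)$ and $v_0\gets\textsc{Direction}(I,\mathcal B,1,\delta')$.
\For{$\iota\in\{+,-\}$}
\State $w\gets\iota v_0$.
\For{$r=1,\frac12,\frac14,\dots$ as long as $r\ge\eps\Lambda^{-5}$}
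\State $\widehat v\gets\pm\textsc{Direction}(W_{w,r},K_w,r,\delta')$, with the sign chosen so that $\ip{\widehat v}w\ge0$.
\State $w\gets W_{w,r}\widehat v/\|W_{w,r}\widehat v\|$.
\EndFor
\State $w_\iota\gets w$.
\EndFor
\State If $\theta(w_\iota,\iota v_0)>\pi/4$ for some $\iota$, \textbf{return} $w_{-\iota}$.\label{line:check}
\State $E\gets\{x:\ip{w_+}x\ge1/\Lambda\text{ and }\ip{w_-}x\le-1/\Lambda\}$.
\State Average $y\one_E(x)$ over $\lceil2\Lambda^6\xi^{-2}\log(3/\delta)\rceil$ fresh labeled examples.
\State \textbf{return} $w_+$ if the average is positive, and $w_-$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
There are at most $3+2\log_2(\Lambda^5/\eps)\le\Lambda$ calls to \textsc{Direction}. By Proposition~\ref{prop:loc}, each is made on a localized pair, whether or not $w$ is close to $\ws$.

\emph{Complexity.} The bound on $N$ follows by summing Theorem~\ref{thm:coarse} over the calls. Each step takes one eigendecomposition and one projection onto $K$. The projection is a two-dimensional computation, so the total time is $O(Nd^3)$. The sequence of scales $r$ is fixed in advance. Hence the number of labels is stochastically dominated by a sum of independent Bernoulli variables whose mean is at most $\bar n=\Lambda^{O(1)}\xi^{-2}d\log^3d\,\log(2/\delta)$. By a Chernoff bound, it exceeds $2\bar n$ with probability at most $e^{-\bar n/3}\le\delta/3$.

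\emph{One candidate is accurate.} With probability at least $1-\delta/3$, every call with $\vs\in K$ meets the guarantee of Theorem~\ref{thm:coarse}. Assume this happens. Then $\theta(\iota v_0,\ws)\le\arcsin(0.1)$ for one sign $\iota$, and by symmetry we take $\iota=+$. By Lemma~\ref{lem:halve} and induction, the round with parameter $r$ of that branch starts with $\theta(w,\ws)\le\arctan r$ and ends with $\theta(w,\ws)\le\arctan(r/2)$. Consequently,
\[
\|w_+-\ws\|\le\theta(w_+,\ws)\le\eps\Lambda^{-5}.
\]
If $h_{w_+}(x)\ne f(x)$, then $|\ip{\ws}x|\le|\ip{w_+-\ws}x|$. By (D3) and \eqref{eq:slab},
\[
\err(h_{w_+},f)\le\pr\big[|\ip{\ws}x|\le\Gamma\eps\Lambda^{-4}\big]+e^{1-\Lambda}\le\Gamma^2\Lambda^{-2}\eps+e^{1-\Lambda}\le\eps .
\]

\emph{That candidate is returned.} We have $\theta(w_+,v_0)<\pi/4$, so Line~\ref{line:check} can only return $w_+$. If it does not return, then $\theta(w_+,-w_-)\le\pi/2$. In that case take a plane containing $w_+$ and $w_-$, and let $u$ be the unit bisector of $w_+$ and $-w_-$. Its inner product with each of these two vectors is at least $1/\sqrt2$. If the projection of $x$ lies in the disc with center $u/(2\Gamma)$ and radius $1/(4\Gamma)$, then $\ip{w_+}x$ and $-\ip{w_-}x$ are both at least $1/(10\Gamma)$, so $x\in E$. By (D1),
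\[
\pr[E]\ge\pi/(16\Gamma^3)\ge4\Lambda^{-3}.
\]
If $x\in E$ and $f(x)=-1$, then $\ip{w_+-\ws}x\ge1/\Lambda$, which by (D3) has probability at most $e^{1-\Lambda}$. Therefore
\[
\E[y\one_E]\ge\E[\zeta\one_E]-2e^{1-\Lambda}\ge\xi(4\Lambda^{-3}-\Lambda^{-17})-2e^{1-\Lambda}\ge\xi\Lambda^{-3}.
\]
By Hoeffding's inequality, the empirical average is positive with probability at least $1-\delta/3$. The three failure probabilities sum to at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tsy}]
We verify \eqref{eq:standing} for $\xi=(\eps/(A\Lambda^{17}))^\gamma$. Letting $t\to0$ in Definition~\ref{def:tsy} shows that $\zeta\ge0$ almost surely. Taking $t=\xi/2$ gives $\pr[\zeta<\xi]\le A\xi^{1/\gamma}=\eps\Lambda^{-17}$. Put $\ell=\log\frac{eA}{\alpha\eps}\ge1$. Then $\log\Lambda\le\log(C_1\Gamma)+2\ell$, and since $1+\gamma=1/\alpha$,
\[
\log\frac1{\eps\xi}\le\frac1\alpha\log\frac{A\Lambda^{17}}\eps\le\frac\ell\alpha\big(35+17\log(C_1\Gamma)\big).
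\]
So $\Lambda=C_1\Gamma\ell/\alpha$ satisfies the first inequality of \eqref{eq:standing} when $C_1$ is large enough. Now apply Lemma~\ref{lem:reg} and Theorem~\ref{thm:general}, with $\xi^{-2}=(A/\eps)^{2\gamma}\Lambda^{34\gamma}$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section $x=(x_1,x')\in\R\times\R^{d-1}$ is a standard Gaussian vector, $\|\cdot\|_2$ is the $L^2$ norm under its law, and $A\ge4^{1/\gamma}$. Some such restriction is needed, because Definition~\ref{def:tsy} with $t=1/2$ cannot hold when $A<2^{1/\gamma}$. A \emph{Gaussian instance} is a distribution with this marginal that satisfies the $(\alpha,A)$-Tsybakov condition with respect to a homogeneous halfspace.

Both lower bounds use one family of targets. For $\theta\in(0,1]$ and a unit vector $v\in\R^{d-1}$, let
\[
s=\ip v{x'},\qquad f_v(x)=\sgn(x_1+\theta s),\qquad\zeta_0(x)=\min\{1/2,\ 2(|x_1|/A)^\gamma\}.
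\]
Any regression function $\mu(x)=\E[y\mid x]$ with $\mu f_v\ge\zeta_0$ defines a Gaussian instance with target $f_v$. Indeed, for $t<1/4$ we have $\pr[\zeta_0\le2t]=\pr[|x_1|\le At^{1/\gamma}]\le At^{1/\gamma}$, and for $t\ge1/4$ we have $At^{1/\gamma}\ge1$. The function $\Delta_v=\zeta_0\cdot(f_v-\sgn(x_1))$ satisfies
\begin{equation}\label{eq:Delta}
|\Delta_v|\le4(\theta|s|/A)^\gamma\,\one\{|x_1|\le\theta|s|\},\qquad\text{and so}\qquad\|\Delta_v\|_2^2=O_\alpha\big(\theta(\theta/A)^{2\gamma}\big).
\end{equation}

\subsection{Optimality of the Sample and Label Complexity}

Bounds of the following type are well known (compare~\cite{CN08,WS16}). We prove one for the loss and the normalization used in this paper.

\begin{proposition}\label{prop:fano}
Let $d$ exceed a sufficiently large absolute constant, and let $\eps\le1/20$. Suppose that a learner draws at most $N$ examples, requests at most $N_{\mathrm{lab}}$ of their labels, and achieves $\err(h,f)\le\eps$ with probability at least $2/3$ on every Gaussian instance. Then
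\[
N=\Omega_\alpha\Big(\frac d\eps\Big(\frac A\eps\Big)^{2\gamma}\Big)\qquad\text{and}\qquad
N_{\mathrm{lab}}=\Omega_\alpha\Big(\frac d{\log^\gamma(2N)}\Big(\frac A\eps\Big)^{2\gamma}\Big).
\]
\end{proposition}

\begin{proof}
Take $\theta=20\eps$, and let $v$ range over a $1/2$-separated set of $e^{\Omega(d)}$ unit vectors. The unit normals of two distinct targets $f_v$ are at distance at least $\theta/(2\sqrt2)$. So these targets disagree with probability at least $\theta/(2\sqrt2\pi)>2\eps$, and a successful learner identifies $v$.

The learner's transcript consists of its coins, all $N$ unlabeled examples, and the labels it receives. Let $\mathcal P_v$ be its law under the regression function $\zeta_0f_v$, and $\mathcal P_0$ its law under $\zeta_0\,\sgn(x_1)$. Fano's inequality gives $\max_v\mathrm{KL}(\mathcal P_v\|\mathcal P_0)=\Omega(d)$.

Two random signs with means $\zeta_0$ and $-\zeta_0$, where $\zeta_0\le1/2$, have divergence $\zeta_0\log\frac{1+\zeta_0}{1-\zeta_0}\le4\zeta_0^2$. So the label of $x$ contributes at most $\Delta_v(x)^2$. By the chain rule and \eqref{eq:Delta},
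\[
\mathrm{KL}(\mathcal P_v\|\mathcal P_0)\le\min\Big\{N\|\Delta_v\|_2^2,\ \ 16N_{\mathrm{lab}}(\theta/A)^{2\gamma}\,\E\max_{i\le N}|s_i|^{2\gamma}\Big\},
\]
where the $s_i$ are standard Gaussian variables. The last expectation is $O_\alpha(\log^\gamma(2N))$, and both bounds follow.
\end{proof}

\subsection{A Statistical Query Lower Bound for Excess Error}

Given a query $\varphi:\R^d\times\{\pm1\}\to[0,1]$ with mean $p$ under $\D$, the oracle $\mathrm{VSTAT}(n)$ of~\cite{FGRVX17} may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

\begin{theorem}\label{thm:sq}
Fix $\alpha\in(0,1)$, $A\ge4^{1/\gamma}$ and $C\ge1$. There are $c_1\in(0,1)$ and $d_1$ such that the following holds for all $d\ge d_1$ and $d^{-C}\le\eps\le c_1$. No algorithm that makes at most $d^C$ queries to $\mathrm{VSTAT}(n)$, where
\[
n=c_1\,\frac d{\log d}\,\eps^{-(2-\alpha)/\alpha},
\]
achieves excess error at most $\eps$ with probability at least $2/3$ on every Gaussian instance.
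\end{theorem}

We add to $\zeta_0f_v$ a term of constant size, supported on a slab of width $\Theta(\theta)$. This makes ignorance of $v$ cost $\Omega(\theta)$ in excess error. The next claim, proved in Appendix~\ref{ap:lb}, lets us choose the added term so that its low-degree moments reveal nothing about $v$.

\begin{claim}\label{clm:moment}
For every $k\ge1$ there are $a>1$ and $\phi:\R\to[-1/4,1/4]$ with the following properties. The function $\phi$ equals $-1/8$ on $(-\infty,-2a)$, vanishes on $[-2a,-a]$, and is nonnegative on $(-a,\infty)$. For a standard Gaussian $s$, we have $\E[(\phi(s)-1/8)P(s)]=0$ for every polynomial $P$ of degree at most $k$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Choose $k$ with $(k+1)/4\ge C/\alpha+C+2$, and take $a,\phi$ from Claim~\ref{clm:moment}. Let $p_a=\pr[s<-2a]$ and $\theta=100\eps/(ap_a)$. For small $c_1$ we have $2a\theta\le1$, so the slab $S=\{a\theta\le x_1\le2a\theta\}$ has probability $p_S\ge a\theta/5=20\eps/p_a$. Define
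\[
\mu_v=\zeta_0f_v+\one_S\,\phi(s),\qquad\mu_0=\E[\mu_v\mid x_1].
\]
On $S$, the sign of $\phi(s)$ equals $f_v$ wherever $\phi(s)\ne0$. So $\mu_v$ defines a Gaussian instance, and $|\mu_v|\le3/4$. The function $\mu_0$ does not depend on $v$. It is positive on $S$, because $\E[f_v\mid x_1]>0$ there and $\E[\phi]=1/8$.

\emph{A fixed function rarely detects $v$.} Let $v$ be a uniformly random unit vector. We show that every $g\in L^2$ satisfies
\begin{equation}\label{eq:hide}
\pr_v\Big[\big|\E[g\,(\mu_v-\mu_0)]\big|>\frac{\|g\|_2}{2\sqrt n}\Big]\le2d^{-C-1}.
\end{equation}
Assume $\|g\|_2=1$. Expand $\mu_v-\mu_0=\sum_{j\ge1}a_j(x_1)\psi_j(s)$ in the orthonormal Hermite polynomials, which satisfy $\E[\psi_i(\ip v{x'})\psi_j(\ip{v'}{x'})]=\one\{i=j\}\ip v{v'}^j$. The coefficients $a_j$ do not depend on $v$, and $\sum_j\|a_j\|_2^2\le1$. Let $\mu_v^{\le}$ and $\mu_v^>$ be the parts of the sum with $j\le k$ and $j>k$. Below, $v'$ is an independent copy of $v$.

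By Claim~\ref{clm:moment}, only $\Delta_v$ contributes to $\mu_v^\le$. Thus $\nu^2:=\sum_{j\le k}\|a_j\|_2^2\le\|\Delta_v\|_2^2=O_{\alpha,k}(\eps^{(2-\alpha)/\alpha})$. We also have
\begin{align*}
\|\mu_v^\le-\mu_{v'}^\le\|_2^2&=2\sum_{j\le k}\|a_j\|_2^2\big(1-\ip v{v'}^j\big)\le k\nu^2\|v-v'\|^2,\\
\|\E_v\,\mu_v^\le\|_2^2&=\sum_{j\le k}\|a_j\|_2^2\,\E\ip v{v'}^j\le\nu^2/(d-1).
\end{align*}
So $v\mapsto\E[g\mu_v^\le]$ is $\sqrt k\nu$-Lipschitz, and its mean is at most $\nu/\sqrt{d-1}$ in absolute value. A $1$-Lipschitz function on the sphere deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(dt^2)}$~\cite[Theorem 5.1.4]{Ver18}. Hence, except with probability $d^{-C-1}$,
\[
|\E[g\mu_v^\le]|=O\big(\nu\sqrt{kC\log d/d}\big)\le1/(4\sqrt n),
\]
where the last inequality holds for small enough $c_1$.

For the other part, let $\sigma_v$ be the sign of $\E[g\mu_v^>]$. By the Cauchy--Schwarz inequality,
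\[
\E_v\big|\E[g\mu_v^>]\big|\le\|\E_v[\sigma_v\mu_v^>]\|_2\le\big(\E|\ip v{v'}|^{k+1}\big)^{1/2}=O_k(d^{-(k+1)/4}).
\]
Since $n\le d^{1+2C/\alpha}$, Markov's inequality shows that $|\E[g\mu_v^>]|>1/(4\sqrt n)$ with probability $O_k(d^{-C-3/2})$. This is at most $d^{-C-1}$ for large $d$, which proves \eqref{eq:hide}.

\emph{The oracle.} Write a query as $\varphi(x,y)=g_0(x)+y\,g(x)$. Its means under $\mu_v$ and $\mu_0$ differ by $\E[g(\mu_v-\mu_0)]$. Its mean $p$ under $\mu_v$ satisfies
\[
p(1-p)\ge\mathbf{Var}[\varphi]\ge\E[g^2(1-\mu_v^2)]\ge\|g\|_2^2/4 .
\]
So outside the event in \eqref{eq:hide}, the mean under $\mu_0$ is a legal answer. Let the oracle give this answer whenever it is legal.

Fix the coins of the algorithm. Answering every query with its mean under $\mu_0$ produces a list of queries and a hypothesis $h$, none of which depend on $v$. Apply \eqref{eq:hide} to these queries and to $g=h\one_S$. With probability at least $1-4/d$ over $v$, the algorithm outputs this same $h$ on the instance $\mu_v$, and
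\[
\E[\one_Sh\mu_v]\le\E[\one_Sh\mu_0]+\tfrac12\sqrt{p_S/n}\le\E[\one_S\mu_v]+\tfrac12\sqrt{p_S/n}.
\]
The last step uses $\mu_0>0$ on $S$ and $\E[\one_S\mu_0]=\E[\one_S\mu_v]$.

\emph{The error.} On $S\cap\{s<-2a\}$ we have $\mu_v\le-1/8$. So the excess error of $h$ is
\[
\tfrac12\E\big[|\mu_v|-h\mu_v\big]\ge\tfrac12\E\big[\one_S(|\mu_v|-\mu_v)\big]-\tfrac14\sqrt{p_S/n}\ge\tfrac18p_Sp_a-\tfrac14\sqrt{p_S/n}.
\]
Because $np_S\ge n\eps\ge c_1d/\log d$, for large $d$ the right-hand side is at least $p_Sp_a/16>\eps$. Averaging over the coins, we find a $v$ on which the algorithm succeeds with probability at most $4/d$.
\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelims}}\label{ap:prelims}

\subsection{Proof of Lemma~\ref{lem:reg}}

Property (D3) holds because $\Gamma\ge\beta$. For $k=2$, (D1) is immediate. For $k=3$, embed the given plane in a $3$-dimensional subspace and integrate out the third coordinate. Above each point of the disc of radius $R/2$, the ball of radius $R$ contains a segment of length at least $R$. So the density on that disc is at least $LR$.

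For (D2), extend $u$ to an orthonormal $k$-tuple and let $t=\log(e/\sigma)\ge1$. Each of the $k-1$ added coordinates exceeds $\beta t$ in absolute value with probability at most $e^{1-t}=\sigma$. The rest of the slab $|\ip ux|\le\sigma$ projects into a box of volume $2\sigma(2\beta t)^{k-1}\le8\beta^2t^2\sigma$. So the slab has probability at most $2\sigma+8U\beta^2t^2\sigma\le\Gamma t^2\sigma$. \qed

\subsection{Proof of Fact~\ref{fact:regret}}

Projection onto $K$ does not increase the distance to $v$, so
\[
\|m_{t+1}-v\|^2\le\|m_t-v\|^2-2\tau\ip{g_t}{v-m_t}+\tau^2\|g_t\|^2 .
\]
Summing over $t$ and using $\|m_1-v\|\le2$ proves the first part.

For the second part, use the Golden--Thompson inequality $\tr(e^{X+Y})\le\tr(e^Xe^Y)$ for symmetric matrices, and the bound $e^Y\preceq I+Y+Y^2$ for $\|Y\|_{\op}\le1$. They give
\[
\tr(e^{S_{t+1}})\le\tr(e^{S_t})\big(1+\tau\,\tr(M_tH_t)+\tau^2\tr(M_tH_t^2)\big).
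\]
Since $\tr(e^{S_1})=d$, it follows that
\[
\tau\sum_tv^\top H_tv=v^\top S_{T+1}v\le\log\tr(e^{S_{T+1}})\le\log d+\tau\sum_t\tr(M_tH_t)+\tau^2\sum_t\tr(M_tH_t^2).
\]
Dividing by $\tau$ finishes the proof. \qed

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{ap:lb}

\subsection{Proof of Claim~\ref{clm:moment}}

For $a>1$, let $\phi_a$ take the values $-1/8$, $0$ and $1/8$ on the three intervals of the claim, in that order. The bilinear form $(P,Q)\mapsto\E[P(s)Q(s)\one\{|s|\le1\}]$ is positive definite on polynomials of degree at most $k$. So there is a unique such polynomial $Q_a$ with
\[
\E\big[P(s)Q_a(s)\one\{|s|\le1\}\big]=\E\big[P(s)(1/8-\phi_a(s))\big]\qquad\text{whenever }\deg P\le k .
\]
For each fixed $P$, the right-hand side tends to $0$ as $a\to\infty$. Since the space is finite-dimensional, the coefficients of $Q_a$ tend to $0$ as well. Fix $a$ so large that $|Q_a|\le1/8$ on $[-1,1]$. Then $\phi=\phi_a+Q_a\one_{[-1,1]}$ has all the required properties. \qed

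\end{document}
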